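# A Sharp Comparison of Projection and Maximal-Term Sketches

Claude

*Autonomous unpublished manuscript*

**ABSTRACT. Clifford and Cosma proved that, for a fixed data stream and a fixed sketch length, the pivotal quantities of the maximal-term sketch and the positive $\alpha$-stable projection sketch agree as $\alpha\to0$. We find the mean-square difference of the exactly normalised pivots, with its leading constant, uniformly in the sketch length $m$, the cardinality and the multiplicities. These pivots are equivalent if and only if $m(\alpha^3+\Delta)\to0$, where $\Delta$ is an explicit measure of imbalance in the stream. The same condition is necessary for any function of the projection sketch to reproduce the maximal-term pivot. We also give necessary and sufficient conditions for the original equivalence, and for the equivalence of the corresponding estimators.**

## 1 Introduction

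The number $c$ of distinct types in a long data stream can be estimated from a short random summary, called a sketch. One family of sketches, going back to Flajolet & Martin (1985), records extreme hash values. Another, due to Cormode et al. (2003), records linear combinations of $\alpha$-stable hash values with $\alpha$ small. The first needs less storage, while the second can accommodate deletions.

Clifford & Cosma (2012) found that the two methods, when driven by the same hash values, give the same answer in the limit $\alpha\to0$. Their theorem fixes both the stream and the sketch length $m$, and has no rate. In applications, however, $m$ and $c$ are large, and $\alpha$ cannot be made very small, because the logarithms of the hash values are of order $1/\alpha$.

This article determines exactly when the equivalence holds if all these quantities vary together. After a deterministic factor is removed, the pivots differ for two reasons. Near ties between the largest terms of a projection contribute $\tfrac32\zeta(3)(1-1/c)\alpha^3$ per coordinate to the mean-square difference. Unequal multiplicities contribute a second term, given by a one-dimensional integral. The sum of the two is correct to relative error $O(\sqrt\alpha)$ for every stream. No other use of the projections reduces this error by more than a constant factor, and for nearly balanced streams the leading constant cannot be improved either.

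Section 2 gives the notation and reviews earlier work. Section 3 treats weighted minima of exponential variables. Section 4 relates stable projections to these minima and studies the hash values conditionally on a projection. The main theorem is proved in Section 5 and illustrated in Section 6, and Section 7 concludes.

## 2 Definitions and history

Label the types in the stream $1,\dots,c$, and let $a_i>0$ be the accumulated quantity of type $i$. We assume $c\ge2$. The hash values $h_j(i)$, for $j=1,\dots,m$, are modelled as independent copies of a positive stable variable $X$ with $\mathbb E e^{-\lambda X}=e^{-\lambda^\alpha}$. The *projection sketch* and the *maximal-term sketch* have coordinates
$$V_j=\sum_i a_ih_j(i),\qquad M_j=\max_i h_j(i)^\alpha .$$
Let $F$ be the distribution function of $X^\alpha$, put $w=\sum_i a_i^\alpha$, and define
$$\Pi_{\max}=-c\sum_{j=1}^m\log F(M_j),\qquad \Pi_{\rm proj}=w\,\Gamma(1+\alpha)\sum_{j=1}^mV_j^{-\alpha}.$$
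The first variable is Gamma$(m,1)$. The second is also an exact pivot with mean $m$, because $V_j$ is distributed as $w^{1/\alpha}X$ and $\mathbb EX^{-\alpha}=1/\Gamma(1+\alpha)$.

The multiplicities enter through
$$p_i=\frac{a_i^\alpha}{w},\qquad r_i=cp_i,\qquad \Delta=\frac1c\sum_i\frac{(r_i-1)^2}{r_i+1}.$$
Thus $\Delta\in[0,2]$ is the triangular discrimination between $(p_i)$ and the uniform distribution. It vanishes exactly when the $a_i$ are equal.

Put $\delta_i=\min(|r_i-1|,1)$ and $\varepsilon=\max_i\delta_i$. Termwise comparison gives
$$\frac1c\sum_i\delta_i^2\le3\Delta,\qquad \sum_{r_i>2}p_i\le\sum_ip_i\delta_i^2\le6\Delta,\qquad \sum_ip_i^2-\frac1c=\sum_i\Big(p_i-\frac1c\Big)^2\le2\Delta. \tag{1}$$

We use the *soft minimum*
$$\operatorname{smin}(u_i)=\Big(\sum_iu_i^{-1/\alpha}\Big)^{-\alpha},$$
taken to be infinite for an empty family. It is increasing in each argument, homogeneous of degree one, and at most $\min_i u_i$.

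Throughout, $0<\alpha\le\alpha_0$, where $\alpha_0$ is a sufficiently small absolute constant. The constants denoted by $C$, and those implied by $O(\cdot)$, are absolute. In particular, they do not depend on $\alpha$, $m$, $c$ or the $a_i$. We write $\|\cdot\|_q$ for the $L^q$ norm.

### 2.1 Sums and maxima in probabilistic counting

Theorem 1 of Clifford & Cosma (2012) states that, for fixed $m$ and $(a_i)$,
$$c\sum_{j=1}^mV_j^{-\alpha}-\Pi_{\max}\overset{P}{\to}0\qquad\text{as }\alpha\to0. \tag{2}$$
Their proof combines the exponential limit of $X^{-\alpha}$ (see Cressie, 1975) with the bounds $(\min_i a_i)^\alpha\le V_j^\alpha/M_j\le(\sum_i a_i)^\alpha$. These bounds are far apart unless $\alpha\log c$ is small.

Other work on sketches describes their marginal distributions. Li (2009) analyses the harmonic mean estimator $\hat w=mw/\Pi_{\rm proj}$ of $w$, and the normalisation of $\Pi_{\rm proj}$ is his. Stoev & Taqqu (2010) estimate $w$ from weighted maxima. Cohen (2017) reduces concave frequency statistics to distinct counting. Pettie & Wang (2024) derive both linear and minimum-based sketches from Lévy processes, and prove that their constructions have the same distributions as classical sketches. Such results do not determine how far two sketches differ when computed from the same hash values.

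For equal weights, fixed $\alpha$ and $c\to\infty$, the ratio of the sum to the maximum was studied by Darling (1952). Its limit is described by the Poisson–Dirichlet distribution (Pitman & Yor, 1997), for which Feng et al. (2017) give limit theorems as $\alpha\to0$. We know of no earlier sharp form of (2) that is uniform over streams, and of no earlier lower bound for arbitrary functions of the projections.

## 3 Order statistics

Let $E_1,\dots,E_c$ be independent standard exponential variables, and put
$$T_i=E_i/p_i,\qquad T=\min_iT_i,\qquad A=c\min_iE_i=\min_ir_iT_i .$$
Both $T$ and $A$ are standard exponential. We shall see that $A$ is a term of $\Pi_{\max}$, and that $\operatorname{smin}(T_i)$ is close to the matching term of $\Pi_{\rm proj}$.

### 3.1 Unequal weights

The pair $(T,A)$ has a bivariate extreme-value law with dependence function
$$\Lambda(x)=\sum_i\max\{xp_i,(1-x)/c\}.$$
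Define
$$\rho=4-2\int_0^1\Lambda(x)^{-2}\,dx. \tag{3}$$
The identity $\mathbb E(T-A)^2=\rho$ is the standard correlation formula for such laws (Tawn, 1988). We need to compare it with $\Delta$ and with higher moments.

**Proposition 1.** *We have $\mathbb E(T-A)^2=\rho$ and $\Delta/2\le\rho\le4\Delta$. For $q=3,4$, we have $\mathbb E|T-A|^q\le C\varepsilon^{q-2}\Delta$.*

*Proof.* For $q\ge2$,
$$|T-A|^q=q(q-1)\iint|s-t|^{q-2}\big(\mathbb I\{A\le t<s<T\}+\mathbb I\{T\le s<t<A\}\big)\,ds\,dt .$$
The bracket has expectation $e^{-\max(s,t)}-\mathbb P(T>s,A>t)$, and
$$\mathbb P(T>s,A>t)=\exp\Big\{-\sum_i\max(sp_i,t/c)\Big\}.$$
Substitute $s=vx$, $t=v(1-x)$, and integrate over $v$. With $\Lambda_0(x)=\max(x,1-x)$, this gives
$$\mathbb E|T-A|^q=q(q-1)\Gamma(q)\int_0^1|2x-1|^{q-2}\big(\Lambda_0^{-q}-\Lambda^{-q}\big)\,dx. \tag{4}$$
For $q=2$ the right-hand side is $\rho$.

Now $1/2\le\Lambda_0\le\Lambda\le1$. Summing the identity
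$$\int_0^1\max\{xp,(1-x)u\}\,dx=\frac{3(p+u)}8+\frac{(p-u)^2}{8(p+u)}$$
over $p=p_i$, with $u=1/c$, gives $\int_0^1(\Lambda-\Lambda_0)=\Delta/8$. By the mean value theorem, $\Lambda_0^{-2}-\Lambda^{-2}$ lies between $2(\Lambda-\Lambda_0)$ and $16(\Lambda-\Lambda_0)$. This proves the bounds on $\rho$.

If $\varepsilon<1$, then $\Lambda(x)=\Lambda_0(x)$ unless $|(1-x)/x-1|\le\varepsilon$. So the integrand in (4) vanishes unless $|2x-1|\le\varepsilon$, and this is trivially true when $\varepsilon=1$. Since $\Lambda_0^{-q}-\Lambda^{-q}\le C(\Lambda-\Lambda_0)$, the last assertion follows. ∎

### 3.2 Near ties

Let $N=T-\operatorname{smin}(T_i)\ge0$. This gap is appreciable only when a second $T_i$ is within a factor $1+O(\alpha)$ of the minimum.

**Proposition 2.** *We have*
$$\mathbb EN^2=\tfrac32\zeta(3)\Big(1-\sum_ip_i^2\Big)\alpha^3+O(\alpha^4),\qquad \mathbb EN^q\le C\alpha^{q+1}\quad(q=3,4),$$
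*and*
$$\mathbb E\big(N|T-A|\big)\le C\sqrt\alpha\,(\alpha^3+\Delta).$$

*Proof.* Let $I$ be the index attaining $T$. It is independent of $T$, and $\mathbb P(I=k)=p_k$. Write $\mathbb E_*$ for expectation given $T=t$ and $I=k$. Under this conditioning, the $T_i-t$ for $i\ne k$ are independent exponential variables with rates $p_i$. Hence the variables $Q_i=(t/T_i)^{1/\alpha}$ are independent, with densities
$$\alpha p_it\,u^{-1-\alpha}\exp\{-p_it(u^{-\alpha}-1)\},\qquad 0<u<1. \tag{5}$$
In particular, $\mathbb E_*Q_i\le2\alpha p_it$.

Put $Q=\sum_{i\ne k}Q_i$. Expanding $Q^4$ and using $Q_i\le1$ gives $\mathbb E_*Q^4\le C\{\mathbb E_*Q+(\mathbb E_*Q)^4\}$. Therefore
$$\mathbb E_*Q^q\le C\alpha(1+t)^4,\qquad1\le q\le4. \tag{6}$$
Since $N=t\{1-(1+Q)^{-\alpha}\}\le\alpha tQ$, the bounds on $\mathbb EN^3$ and $\mathbb EN^4$ follow.

Let $\psi(x)=\log^2(1+x)$. The inequality $0\le y^2-(1-e^{-y})^2\le y^3$, for $y\ge0$, gives
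$$|N^2-\alpha^2t^2\psi(Q)|\le\alpha^3t^2Q^3 .$$
Since $\psi(0)=0$ and $|\psi''|\le2$, we have $|\psi(x+y)-\psi(x)-\psi(y)|\le2xy$. Hence
$$\mathbb E_*\Big|\psi(Q)-\sum_{i\ne k}\psi(Q_i)\Big|\le(\mathbb E_*Q)^2\le4\alpha^2t^2 .$$
In (5), the factor $u^{-\alpha}\exp\{-p_it(u^{-\alpha}-1)\}$ differs from $1$ by at most $(1+t)(u^{-\alpha}-1)$. Using $\psi(u)\le u^2$ and the classical integral $\int_0^1\psi(u)\,du/u=\zeta(3)/4$, we obtain
$$\mathbb E_*\psi(Q_i)=\alpha p_it\{\zeta(3)/4+O(\alpha(1+t))\}.$$
These estimates give $\mathbb EN^2=\tfrac14\zeta(3)\alpha^3\,\mathbb E\{T^3(1-p_I)\}+O(\alpha^4)$. This is the first assertion, as $\mathbb ET^3=6$.

For the mixed moment, put $R_i=(t-r_iT_i)^+$. From $A=\min_ir_iT_i$ we get
$$|T-A|\le t\delta_k+\sum_{i\ne k}R_i+A\,\mathbb I\{r_k>2\}. \tag{7}$$
Here $R_i\le t\delta_i$, and
$$\mathbb E_*R_i\le p_i\int_0^\infty(t\delta_i-r_iy)^+dy=\frac{t^2\delta_i^2}{2c}.$$
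Using independence for distinct indices, together with (1),
$$\mathbb E_*\Big\{Q\Big(t\delta_k+\sum_{i\ne k}R_i\Big)\Big\}\le2\alpha t^2\delta_k+2\alpha t^2\sum_ip_i\delta_i+3\alpha t^3\Delta .$$
Also $\sum_ip_i\delta_i\le\sqrt{6\Delta}$. Since $N\le\alpha TQ$, the first two terms of (7) contribute at most $C\alpha^2\sqrt\Delta$ to $\mathbb E(N|T-A|)$.

By Hölder's inequality, (6) and (1), the last term of (7) contributes at most
$$\alpha\|A\|_4\big[\mathbb E\{(TQ)^{4/3};\,r_I>2\}\big]^{3/4}\le C\alpha(\alpha\Delta)^{3/4}.$$
Finally, $\alpha^2\sqrt\Delta\le\sqrt\alpha(\alpha^3+\Delta)$ and $(\alpha\Delta)^{3/4}\le\alpha^3+\Delta$. ∎

## 4 Random projections

### 4.1 Approximation by exponential variables

Let $Y=\Gamma(1+\alpha)X^{-\alpha}$ have density $f$ and survival function $S$. With this normalisation, the error in the exponential approximation is of second order.

**Proposition 3.** *For all $y\ge0$,*
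$$S(y)=e^{-y}\{1+O(\alpha^2y(1+y))\},\qquad f(y)=e^{-y}\{1+O(\alpha^2(1+y)^2)\}.$$

*Proof.* Integrating the series for the stable density (Feller, 1971, Section XVII.6) gives
$$\mathbb P(X^{-\alpha}>y)=\sum_{n\ge0}\frac{(-y)^n}{n!\,\Gamma(1-n\alpha)}.$$
Let $\mathcal H$ be the Hankel contour formed by the unit circle and the two sides of $(-\infty,-1]$, and write
$$\langle g\rangle=\frac1{2\pi\mathrm i}\int_{\mathcal H}g(z)e^z\,\frac{dz}z .$$
Hankel's formula is $\langle z^s\rangle=1/\Gamma(1-s)$. Put $\omega(z)=z^\alpha/\Gamma(1+\alpha)-1$. Since $\alpha<1$, we may sum and differentiate under the integral, obtaining
$$e^yS(y)=\langle e^{-y\omega}\rangle,\qquad e^yf(y)=\langle(1+\omega)e^{-y\omega}\rangle .$$

On $\mathcal H$ we have $|\omega|\le C\alpha|z|$ and
$$\operatorname{Re}\omega\ge\frac{\cos\pi\alpha}{\Gamma(1+\alpha)}-1=\gamma\alpha+O(\alpha^2)\ge0,$$
where $\gamma$ is Euler's constant. It follows that $|e^{-y\omega}-1|\le y|\omega|$ and $|e^{-y\omega}-1+y\omega|\le y^2|\omega|^2/2$. Both estimates now follow from $\langle1\rangle=1$ and
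$$\langle\omega\rangle=\frac{\sin\pi\alpha}{\pi\alpha}-1=O(\alpha^2).\qquad∎$$

Put $\ell=\alpha^{-1/2}$ and $\varphi=-\log S$. For $\alpha_0$ small, Proposition 3 implies that $S(y)\le e^{-y/2}$ for all $y\ge0$, and that
$$\varphi(y)=y\{1+O(\alpha^2(1+y))\},\qquad 0\le y\le4\ell, \tag{8}$$
$$\min\{f(y),S(y)\}\ge\tfrac12e^{-y},\qquad\sup_{y'\ge y}f(y')\le2e^{-y},\qquad 0\le y\le\ell. \tag{9}$$
For the last bound, note that $e^{-y}\{1+C\alpha^2(1+y)^2\}$ is decreasing when $C\alpha^2\le1$.

Now consider a single hash function, with values $X_i$, projection $V$ and maximal term $M$. Put
$$Y_i=\Gamma(1+\alpha)X_i^{-\alpha},\qquad E_i=\varphi(Y_i),\qquad U_i=Y_i/p_i .$$
The $E_i$ are independent standard exponential variables, and we construct $T_i$, $T$, $A$ and $N$ from them. The corresponding terms of the two pivots are
$$A=-c\log F(M),\qquad B=w\,\Gamma(1+\alpha)V^{-\alpha}=\operatorname{smin}(U_i).$$
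By stability, $B$ has density $f$. We also put $A^*=c\min_iY_i=\min_ir_iU_i$. Each of $A$, $A^*$, $B$ and $T$ has survival function at most $e^{-y/2}$, so their moments of any fixed order are uniformly bounded.

**Proposition 4.** *We have $\|B-\operatorname{smin}(T_i)\|_4\le C\alpha^2$ and $\|A^*-A\|_4\le C\alpha^2$.*

*Proof.* Suppose that $T\le\ell$. Call an index $i$ *near* if $Y_i\le4T$, and *far* otherwise. By (8), a near index has $U_i/T_i=1+O(\alpha^2(1+T))$, and a far index has $E_i\ge\varphi(4T)\ge2T$. Since $E_I\le T$, the index $I$ is near, and $U_I\le2T$.

As $\sum_ip_i^{1/\alpha}\le1$,
$$\sum_{\rm far}T_i^{-1/\alpha}\le2^{-1/\alpha}T_I^{-1/\alpha},\qquad\sum_{\rm far}U_i^{-1/\alpha}\le(4T)^{-1/\alpha}\le2^{-1/\alpha}U_I^{-1/\alpha}.$$
Deleting the far indices therefore changes each soft minimum by a factor $1+O(2^{-1/\alpha})$. Monotonicity and homogeneity now give
$$|B-\operatorname{smin}(T_i)|\le C\alpha^2T(1+T).$$
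By the Cauchy–Schwarz inequality, the event $T>\ell$ contributes at most $Ce^{-\ell/8}\le C\alpha^2$ to the $L^4$ norm.

For the second bound, note that $A=c\,\varphi(\min_iY_i)$. If $A\le\ell$, then $\min_iY_i\le2A$, because $\varphi(2A)>A$. Thus (8) gives $|A^*-A|\le C\alpha^2A(1+A)$. The event $A>\ell$ is treated as before. ∎

### 4.2 Conditioning on a projection

To learn what $B$ reveals about $A$, we select one term of the projection with probability proportional to its size. This device is familiar from the study of subordinators (Perman et al., 1992). Let $K$ be a random index with
$$\mathbb P(K=k\mid U_1,\dots,U_c)=a_kX_k/V=(B/U_k)^{1/\alpha}.$$
Differentiating the stable Laplace transform gives $\mathbb E(a_kX_ke^{-\lambda V})=p_k\,\mathbb E(Ve^{-\lambda V})$ for all $\lambda>0$. By uniqueness of Laplace transforms, $K$ is independent of $B$, and $\mathbb P(K=k)=p_k$.

Let $B_k=\operatorname{smin}(U_i:i\ne k)$, which is distributed as $Y/(1-p_k)$. For $0<b<B_k$, put
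$$\tau_k=\{1-(b/B_k)^{1/\alpha}\}^{-\alpha}\ge1 .$$
With the other coordinates fixed, $B=b$ exactly when $U_k=b\tau_k$. At that point $dU_k/db=\tau_k^{1+1/\alpha}$, and the probability of selecting $k$ is $\tau_k^{-1/\alpha}$. A change of variable therefore gives, for measurable $H\ge0$,
$$\mathbb E\{H(U);K=k\}=\int_0^\infty p_k\,\mathbb E\big\{H(U^{k,b})\,\tau_kf(p_kb\tau_k);\,B_k>b\big\}\,db, \tag{10}$$
where $U^{k,b}$ is the vector $U=(U_i)$ with its $k$th coordinate replaced by $b\tau_k$.

**Proposition 5.** *We have $\|\mathbb E(A\mid B)-B\|_2\le C(\alpha^2+\Delta^{3/4})$.*

*Proof.* By Proposition 4 we may replace $A$ by $A^*$. Write
$$A^*-B=(A^*-B)\,\mathbb I\{r_K>2\}+B(r_K-1)\,\mathbb I\{r_K\le2\}+Z,$$
where $Z=(A^*-r_KB)\,\mathbb I\{r_K\le2\}$.

We have $\mathbb P(r_K>2\mid B)\le6\Delta$. By the conditional Hölder inequality with exponents $4$ and $4/3$, the conditional mean of the first term has $L^2$ norm at most $C\Delta^{3/4}$.

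Since $\sum_k(r_k-1)=0$, the conditional mean of the second term is $B$ times
$$\sum_{r_k\le2}p_k(r_k-1)=\frac1c\sum_{r_k\le2}\delta_k^2-\frac1c\sum_{r_k>2}(r_k-1),$$
which is $O(\Delta)$ by (1).

It remains to treat $Z$. Suppose that $B=b\le\ell$ and $K=k$, with $r_k\le2$. Put
$$\xi_k=\max_{i\ne k}(r_kb-r_iU_i)^+\le2b .$$
Then $-\xi_k\le Z\le2b(\tau_k-1)$, so $|Z|\tau_k\le4b\tau_k(\tau_k-1)+\xi_k$. By (9) and (10), for almost every such $b$,
$$f(b)\,\mathbb E(|Z|\mid B=b)\le2\sum_{r_k\le2}p_ke^{-p_kb}\,\mathbb E\{4b\tau_k(\tau_k-1)+\xi_k;\,B_k>b\}. \tag{11}$$

By (9), the density of $B_k$ on $(b,\infty)$ is at most $2e^{-(1-p_k)b}$. Substituting $u=(b/B_k)^{1/\alpha}$ gives
$$\begin{aligned}\mathbb E\{\tau_k(\tau_k-1);B_k>b\}&\le2\alpha be^{-(1-p_k)b}\int_0^1\frac{(1-u)^{-\alpha}-1}{(1-u)^{\alpha}\,u^{1+\alpha}}\,du\\&\le C\alpha^2be^{-(1-p_k)b},\end{aligned}$$
where we used $(1-u)^{-\alpha}-1\le\alpha|\log(1-u)|(1-u)^{-\alpha}$.

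Next, $B_k>b$ implies that $U_i>b$ for all $i\ne k$. The density of $U_i$ on $(b,\infty)$ is at most $2p_ie^{-p_ib}$. By Proposition 3,
$$\prod_{l\ne i,k}S(p_lb)\le e^{-(1-p_i-p_k)b+C\alpha^2b(1+b)}\le2e^{-(1-p_i-p_k)b}.$$
Bounding the maximum in $\xi_k$ by a sum, we get
$$\begin{aligned}\mathbb E(\xi_k;B_k>b)&\le4e^{-(1-p_k)b}\sum_{i\ne k}p_i\int_b^\infty(r_kb-r_iu)^+du\\&=2b^2e^{-(1-p_k)b}\,\frac1c\sum_i\{(r_k-r_i)^+\}^2\\&\le Cb^2e^{-(1-p_k)b}(\delta_k^2+\Delta).\end{aligned}$$
The last step uses (1) and $(r_k-r_i)^+\le\delta_k+\delta_i$, which holds as $r_k\le2$.

Insert these bounds in (11), and use (1) and $f(b)\ge e^{-b}/2$. This gives $\mathbb E(|Z|\mid B=b)\le Cb^2(\alpha^2+\Delta)$ for $b\le\ell$. Finally, $\|Z\,\mathbb I\{B>\ell\}\|_2\le Ce^{-\ell/8}\le C\alpha^2$, and $\Delta\le C\Delta^{3/4}$. ∎

Proposition 5 is informative when $\Delta$ is small. When $\Delta$ is not small, the largest hash value often belongs to a type that has almost no effect on the projection.

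**Proposition 6.** *For each $\eta\in(0,1/2]$ there is $\alpha(\eta)>0$ such that, if $\Delta\ge4\eta$ and $\alpha\le\alpha(\eta)$, then $\mathbb E\operatorname{Var}(A\mid B)\ge\eta^5/C$.*

*Proof.* We have
$$\frac1c\sum_i(1-r_i)^+=\frac1c\sum_i(r_i-1)^+\ge\frac\Delta2\ge2\eta .$$
Hence $\sum_{r_k\ge1}p_k\ge2\eta$, and the set $J=\{l:r_l\le1-\eta\}$ has at least $\eta c$ elements.

Fix $b\in[1,2]$ and $k$ with $r_k\ge1$. For $l\in J$, let $G_l$ be the event that
$$cY_i>2\ \text{ for all }i\ne k,l,\qquad\text{and}\qquad\operatorname{smin}(U_i:i\ne k,l)\ge4 .$$
These two conditions have probabilities at least $S(2/c)^c$ and $S(4)$, both bounded below by Proposition 3. Increasing events of independent variables are positively correlated (Harris, 1960), so $\mathbb P(G_l)\ge1/C$.

The variable $cY_l$ is independent of $G_l$, and its density on $[0,2]$ is at least $1/(Cc)$. Let
$$\Omega_l=G_l\cap\{(1-\eta/2)b\le cY_l\le b\}.$$
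These events are disjoint, since on $\Omega_l$ the only index $i\ne k$ with $cY_i\le2$ is $l$.

On $\Omega_l$ we have $U_l=cY_l/r_l\ge(1+\eta/2)b$. Therefore
$$(b/B_k)^{1/\alpha}\le2(1+\eta/2)^{-1/\alpha}\le1/2$$
if $\alpha(\eta)$ is small. It follows that $B_k>b$, $1\le\tau_k\le2$ and $f(p_kb\tau_k)\ge1/C$. Since $r_kb\tau_k\ge b$, the value of $A^*$ at $U^{k,b}$ is $cY_l$.

Apply (10), restrict to the events $\Omega_l$, and sum over $l$ and $k$. For every measurable $g$,
$$\mathbb E\{A^*-g(B)\}^2\ge\frac{\eta^2}C\int_1^2\int_{(1-\eta/2)b}^b\{x-g(b)\}^2\,dx\,db\ge\frac{\eta^5}{C}.$$
By Proposition 4, we may replace $A^*$ by $A$ after reducing $\alpha(\eta)$ and increasing $C$. ∎

## 5 Comparison of projection and maximal-term sketches

Let $D=\Pi_{\rm proj}-\Pi_{\max}$. With $\rho$ as in (3), define
$$\sigma^2=\frac32\,\zeta(3)\Big(1-\frac1c\Big)\alpha^3+\rho .$$
By Proposition 1,
$$\tfrac12(\alpha^3+\Delta)\le\sigma^2\le4(\alpha^3+\Delta).$$
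Below, $g$ ranges over all measurable functions of $\mathbf V=(V_1,\dots,V_m)$. It may depend on $\alpha$, $c$ and all the $a_i$. We write $\Phi$ for the standard normal distribution function.

**Theorem 1.** *There are absolute constants $\alpha_0>0$ and $C$ such that the following hold for all $0<\alpha\le\alpha_0$, $m\ge1$, $c\ge2$ and $a_1,\dots,a_c>0$.*

*(a) The difference of the pivots has mean zero, and*
$$\mathbb ED^2=m\sigma^2\{1+O(\sqrt\alpha)\},\qquad\sup_x\Big|\mathbb P\big(D\le x\|D\|_2\big)-\Phi(x)\Big|\le\frac{C(\alpha+\varepsilon)}{\sigma\sqrt m}.$$

*(b) The least mean-square error attainable from the projection sketch is at least $m\sigma^2/C$, and satisfies*
$$\inf_g\mathbb E\{g(\mathbf V)-\Pi_{\max}\}^2=m\sigma^2\{1+O(\sqrt\alpha+\sqrt\Delta)\}.$$

*(c) For every $g$,*
$$\mathbb P\big(|g(\mathbf V)-\Pi_{\max}|\ge\sigma\sqrt m/C\big)\ge\min(1,m\sigma^2)/C .$$

*Proof.* We have $D=\sum_j(B^{(j)}-A^{(j)})$, where the pairs $(A^{(j)},B^{(j)})$ are independent copies of $(A,B)$. Also $\mathbb EA=\mathbb EB=1$. By Proposition 4,
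$$B-A=(T-A)-N+R,\qquad\|R\|_4\le C\alpha^2\le C\sqrt\alpha\,\sigma .$$
Propositions 1 and 2, with the last bound in (1), give
$$\mathbb E(T-A-N)^2=\rho+\mathbb EN^2+O(\sqrt\alpha\,\sigma^2)=\sigma^2\{1+O(\sqrt\alpha)\}.$$
The same estimate therefore holds for $\mathbb E(B-A)^2$. For $q=3,4$, the two propositions also give
$$\mathbb E|B-A|^q\le C(\varepsilon^{q-2}\Delta+\alpha^{q+1}+\alpha^{2q})\le C(\alpha+\varepsilon)^{q-2}\sigma^2. \tag{12}$$
Part (a) follows, using the Berry–Esseen theorem and (12) with $q=3$.

Since $B^{(j)}$ is a one-to-one function of $V_j$, the infimum in (b) equals $mv$, where
$$v=\mathbb E\operatorname{Var}(A\mid B)=\mathbb E(A-B)^2-\|\mathbb E(A\mid B)-B\|_2^2 .$$
By Proposition 5, the last term is at most $C(\alpha^4+\Delta^{3/2})\le C(\alpha+\sqrt\Delta)\sigma^2$. This proves the formula in (b).

That formula provides an absolute $\eta\in(0,1/2]$ such that $v\ge\sigma^2/2$ when $\Delta<4\eta$ and $\alpha$ is small. Take $\alpha_0\le\alpha(\eta)$. When $\Delta\ge4\eta$, Proposition 6 and the bound $\sigma^2\le12$ give $v\ge\sigma^2/C$. This completes (b).

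For (c), let $\Pi'_{\max}=\sum_jA'^{(j)}$, where $(A'^{(j)})$ is a conditionally independent copy of $(A^{(j)})$ given $\mathbf V$. Then $W=\Pi_{\max}-\Pi'_{\max}$ is a sum of $m$ independent centred variables. Each has variance $2v$, and by (12) its fourth moment is at most $16\,\mathbb E(A-B)^4\le Cv$. Thus
$$\mathbb EW^2=2mv,\qquad\mathbb EW^4\le12m^2v^2+Cmv .$$
The Paley–Zygmund inequality gives
$$\mathbb P(W^2\ge mv)\ge\frac{(\mathbb EW^2)^2}{4\,\mathbb EW^4}\ge\frac{\min(1,mv)}C .$$
On this event, at least one of $|g(\mathbf V)-\Pi_{\max}|$ and $|g(\mathbf V)-\Pi'_{\max}|$ is at least $\sqrt{mv}/2$. These two variables have the same law, and $v\ge\sigma^2/C$, so (c) follows. ∎

The theorem settles the question of equivalence along arbitrary sequences.

**Corollary 1.** *Let $\alpha\to0$, while $m$, $c\ge2$, the $a_i$ and a number $\beta>0$ vary in any manner.*

*(i) Functions $g$ with $g(\mathbf V)-\Pi_{\max}\overset P\to0$ exist if and only if*
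$$m(\alpha^3+\Delta)\to0. \tag{13}$$
*In that case $\Pi_{\rm proj}-\Pi_{\max}\to0$ in mean square.*

*(ii) We have $\beta\Pi_{\rm proj}-\Pi_{\max}\overset P\to0$ if and only if (13) holds and $m(\beta-1)\to0$.*

*(iii) We have*
$$\sqrt m\,\Big(\frac m{\beta\Pi_{\rm proj}}-\frac m{\Pi_{\max}}\Big)\overset P\to0$$
*if and only if $\Delta\to0$ and $\sqrt m(\beta-1)\to0$.*

*Proof.* Part (i) follows from Theorem 1(a) and (c).

For either pivot, $\Pi/m$ has mean $1$. By Jensen's inequality and the bounded densities of $A$ and $B$, we also have $\mathbb E(\Pi/m)^{-1/2}\le C$. Hence $\Pi/m$ and its reciprocal are bounded in probability.

Let $n$ be $1$ or $\sqrt m$, and write
$$\frac{\beta\Pi_{\rm proj}-\Pi_{\max}}n=\frac Dn+\frac{m(\beta-1)}n\cdot\frac{\Pi_{\rm proj}}m .$$
If the left side tends to zero in probability, Theorem 1(c) forces $\sigma\sqrt m/n\to0$. Then $D/n\overset P\to0$ by (a), and so $m(\beta-1)/n\to0$. Conversely, these two conditions make both terms on the right tend to zero.

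Taking $n=1$ proves (ii). Taking $n=\sqrt m$ proves (iii), since the bounds in probability on $\Pi_{\max}/m$ and its reciprocal allow us to pass to reciprocals in either direction. ∎

With $\beta=c/\{w\Gamma(1+\alpha)\}$, part (ii) is a necessary and sufficient condition for (2). It holds for a fixed stream and fixed $m$, which recovers the theorem of Clifford and Cosma. The excluded case $c=1$ is covered by Proposition 4, whose proof still applies and where then $B=A^*$.

For the same $\beta$, part (iii) compares their estimators $m/\sum_jV_j^{-\alpha}$ and $\hat c=mc/\Pi_{\max}$. With $\beta=1$, it shows that $\hat w/w-\hat c/c=o_P(m^{-1/2})$ exactly when $\Delta\to0$, however fast $m$ grows.

**Remark 1.** Proposition 3 bounds the $\chi^2$ divergence of the law of $B$ from that of $A$ by $C\alpha^4$. The laws of the vectors $(B^{(j)})$ and $(A^{(j)})$ are therefore within $C\alpha^2\sqrt m$ in total variation. For $\alpha^{-3}\ll m\ll\alpha^{-4}$, the normalised sketches are thus indistinguishable in distribution, although the maximal-term pivot cannot be recovered from the projections.

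## 6 Examples

Suppose first that every $a_i=1$. Then $w=c$ and $\Delta=0$, and the normalisation in (2) has $\beta-1\sim\gamma\alpha$. Table 1 lists the resulting conditions, none of which involves $c$.

**Table 1.** Necessary and sufficient conditions for equivalence as $\alpha\to0$, when every $a_i=1$.

| Normalisation of the projections | Pivots differ by $o_P(1)$ | Estimators differ by $o_P(c/\sqrt m)$ |
|---|---|---|
| As in (2) | $m\alpha\to0$ | $m\alpha^2\to0$ |
| With the factor $\Gamma(1+\alpha)$ | $m\alpha^3\to0$ | always |

The largest experiments of Clifford & Cosma (2012) use $\alpha=0.05$ and $m=2^{14}$. With these values and unit multiplicities, the difference in (2) has mean $m\{1/\Gamma(1.05)-1\}\approx446$, while $\Pi_{\max}$ has standard deviation $128$. After correction the mean is zero, and $\sigma\sqrt m\approx1.9$ for large $c$. This last figure evaluates only the leading term, since we have not computed $\alpha_0$ or $C$.

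For unequal multiplicities, let $s^2$ be the variance of $\log a_i$ over a uniformly chosen type. Put $L=\log(\max_ia_i/\min_ia_i)$, and suppose that $\alpha L\le1$. Then $r_i=1+O(\alpha L)$, and the mean value theorem gives
$$r_i-r_l=\alpha(\log a_i-\log a_l)\{1+O(\alpha L)\}.$$
Averaging the squares over pairs gives $\Delta=\tfrac12\alpha^2s^2\{1+O(\alpha L)\}$.

Wherever the integrand in (4) is non-zero, both $\Lambda_0$ and $\Lambda$ equal $1/2+O(\alpha L)$. Hence $\rho=4\Delta\{1+O(\alpha L)\}$, and
$$\sigma^2=\tfrac32\zeta(3)(1-1/c)\,\alpha^3+2\alpha^2s^2\{1+O(\alpha L)\}.$$
Condition (13) becomes $m\alpha^2(\alpha+s^2)\to0$. Near ties dominate when $s^2\ll\alpha$, and unequal multiplicities dominate when $s^2\gg\alpha$.

## 7 Conclusion

For small $\alpha$, the mean-square difference between the projection and maximal-term pivots is given by one formula, valid for all sketch lengths and all streams with positive totals and at least two types. The pivots are equivalent precisely when $m(\alpha^3+\Delta)\to0$. Beyond this range no function of the projections reproduces the maximal-term pivot, even when the stream is known. The relative errors of the exactly normalised estimators nevertheless agree to first order for every sketch length, provided that $\Delta\to0$.

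The results depend on the stream only through its totals. They therefore also compare a projection sketch maintained under deletions with the maximal-term sketch of the surviving types, as long as no total is negative.

## References

Clifford, P. & Cosma, I. A. (2012). A statistical analysis of probabilistic counting algorithms. *Scand. J. Statist.* **39**, 1–14. arXiv:0801.3552.

Cohen, E. (2017). HyperLogLog hyperextended: sketches for concave sublinear frequency statistics. In *Proceedings of KDD*. arXiv:1607.06517.

Cormode, G., Datar, M., Indyk, P. & Muthukrishnan, S. (2003). Comparing data streams using Hamming norms (how to zero in). *IEEE Trans. Knowl. Data Eng.* **15**, 529–540.

Cressie, N. (1975). A note on the behaviour of the stable distributions for small index $\alpha$. *Z. Wahrsch. Verw. Gebiete* **33**, 61–64.

Darling, D. A. (1952). The influence of the maximum term in the addition of independent random variables. *Trans. Amer. Math. Soc.* **73**, 95–107.

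Feller, W. (1971). *An introduction to probability theory and its applications*, vol. 2, 2nd edn. Wiley, New York.

Feng, S., Gao, F. & Zhou, Y. (2017). Limit theorems associated with the Pitman–Yor process. *Adv. in Appl. Probab.* **49**, 581–602.

Flajolet, P. & Martin, G. N. (1985). Probabilistic counting algorithms for data base applications. *J. Comput. System Sci.* **31**, 182–209.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56**, 13–20.

Li, P. (2009). Compressed counting. In *Proceedings of SODA*. arXiv:0802.2305.

Perman, M., Pitman, J. & Yor, M. (1992). Size-biased sampling of Poisson point processes and excursions. *Probab. Theory Related Fields* **92**, 21–39.

Pettie, S. & Wang, D. (2024). A unified construction of streaming sketches via the Lévy–Khintchine representation theorem. arXiv:2410.17426.

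Pitman, J. & Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **25**, 855–900.

Stoev, S. A. & Taqqu, M. S. (2010). Max-stable sketches: estimation of $L_p$-norms, dominance norms and point queries for non-negative signals. arXiv:1005.4344.

Tawn, J. A. (1988). Bivariate extreme value theory: models and estimation. *Biometrika* **75**, 397–415.
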